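# The Price of Early Decoding in Packet Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized network coding (PNC) gives every node, at every time, as many independent equations in the $k$ messages as its min-cut allows. Routing in hindsight would have delivered that many actual messages. We show that no protocol comes close to this stronger benchmark. Call an execution $\rho$-competitive if all nodes simultaneously decode a $1/\rho$ fraction of their min-cut, rounded down, in whole messages of their choice.

Let the number of nodes be a sufficiently large polynomial in $k$, and let schedules have polynomial length. If a payload is as long as a message, the best ratio achievable with high probability lies between $\Omega(\sqrt{k/\log k})$ and $O(\sqrt{k\log k})$. If payloads are $c\le\log k$ times longer, it lies between $k^{1/(3c+1)}$ and $k^{1/(c+1)}$, up to logarithmic factors. Thus the loss is polynomial for every constant $c$, and $c=\Theta(\log k/\log\log k)$ is necessary and sufficient for a polylogarithmic ratio.

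The lower bounds allow nonlinear coding, unlimited memory, shared randomness, and headers of any length that do not depend on message contents. They assume an unknown schedule and uniformly random messages of at least $k$ bits that start at different nodes. The upper bounds run PNC on random samples of the messages.

## I. Introduction

Linear network coding achieves the multicast capacity [1], and random coefficients suffice [2]. In its packetized form, PNC [3], nodes store what they receive and transmit random combinations of it. Haeupler, Kim and Médard [4] proved that PNC is optimal on every individual communication schedule. With high probability, the rank of each node equals the number of messages that could have been routed to it in hindsight. In particular, a node decodes all $k$ messages at the first possible moment.

Before that moment the comparison with routing is uneven, since a node with $k-1$ equations may know no message at all. Many schemes aim at earlier, partial decoding [5]–[8]. This raises the question of how much of the optimality in [4] survives when we count decoded messages instead of equations. We allow any protocol, let it choose which messages each node gets, and ask only for an approximation.

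We show that a polynomial loss is unavoidable if all nodes are to be served. Suppose that the messages are uniformly random, have at least $k$ bits, and start at different nodes. Suppose also that headers do not depend on message contents and that payloads are as long as messages. Then for every protocol and every $f$ with $2\log k\le f\le k$, there is a schedule of polynomial size on which, with high probability,

* some node with min-cut $f$ decodes nothing, or
* some node with min-cut $k$ decodes only $O(f\log k)$ messages.

So a protocol that guarantees even one percent of the messages at the optimal stopping time must sometimes leave a node of min-cut $\Omega(k/\log k)$ with none. The all-or-nothing behavior of PNC is therefore inherent. Sampling the messages matches this tradeoff up to the factor $\log k$ once $f$ exceeds a constant multiple of $\sqrt{k\log k}$. This determines the best competitive ratio to be $\sqrt k$, up to a factor $\sqrt{\log k}$ in either direction.

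One might hope to escape by doubling the packet, so that it carries both a coded and a decodable part. We show that no constant factor suffices. With payloads $c$ times longer than those of the routing benchmark, the best ratio is $k^{\Theta(1/c)}$ up to logarithmic factors. We know of no earlier polynomial lower bound on this ratio for arbitrary codes, even for $c=1$.

Section II reviews PNC and earlier work on partial decoding. Section III gives the model. Section IV presents the protocol, the hard schedules and the proofs. Section V concludes.

## II. Network Coding Review

### A. PNC and its Optimality

There are $k$ messages $m_1,\dots,m_k\in\mathbf F_q^l$. A PNC packet consists of a coefficient vector in $\mathbf F_q^k$ and the corresponding combination of the messages. A node that generates $m_i$ stores $(e_i,m_i)$. Nodes store all packets they receive and transmit linear combinations of their stored packets with fresh uniform coefficients.

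Let $T(v_t)$ be the matrix whose rows are the coefficient vectors stored at node $v$ at time $t$. Let $\operatorname{cut}(v_t)$ be the min-cut, defined in Section III. We use the result of [4] in the following form.

**Theorem II.1** ([4]). *Fix a schedule with $n$ nodes and $\operatorname{poly}(n)$ events, and let $\epsilon=1/\operatorname{poly}(n)$. If $\log q$ is a sufficiently large multiple of $\log n$, then with probability at least $1-\epsilon$ we have $\operatorname{rank}T(v_t)=\operatorname{cut}(v_t)$ for all $v$ and $t$.*

### B. Decoding Before Full Rank

Partial recovery has been studied for particular families of codes. These include growth codes [5], rateless codes under iterative decoding [6], layered network codes [7], and random linear codes [8].

The closest formulation to ours is the non-uniform demand problem of Cassuto and Bruck [9]. There, each sink of a known network asks for a number of messages without naming them. They show that the min-cut condition is not sufficient in general and that the problem is NP-hard.

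Pliable index coding [10] makes a similar demand on a single broadcast link with side information. For $n$ clients, $O(\log^2 n)$ transmissions suffice [10] and $\Omega(\log n)$ can be necessary [11]. The lower bound of Song and Fragouli [11] uses the fact that each newly decodable message raises the rank by one. Lemma IV.8(b) below is a nonlinear version of that step.

Our protocol combines geometric sampling, as in [10], with the division of packets into parts, as in priority encoding [12]. Our tradeoff has the shape of the $n^{\Omega(1/c)}$ bounds for directed routing with congestion $c$ [13]. Those bounds concern prescribed source–sink pairs and do not allow coding.

## III. Network Model: Schedules and Protocols

We use the model of [4]. A *schedule* on $n$ nodes is a list of events, fixed before any random choice is made. In an event a node generates a message, broadcasts a packet, or receives packets.

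The *time expanded hypergraph* has a vertex $v_t$ whenever node $v$ has an event at time $t$. Each broadcast is a hyperedge of capacity one. For each message, a hyperedge of capacity one joins a supersource to the vertices that generate it. Consecutive copies of a node are joined by edges of infinite capacity. We write $\operatorname{cut}(v_t)$ for the min-cut between the supersource and $v_t$. It is the largest number of distinct messages that can be routed to $v$ by time $t$ with one message per broadcast.

**Definition III.1** (Protocol). The messages are independent uniform strings of $w=l\log q$ bits, where $q$ is a power of two. Nodes have distinct names in $[n]$, unlimited memory, a clock and a shared random string. A node learns about the schedule only through its own events and is not told who hears its broadcasts.

A packet has a header and a payload. The *payload* has $b$ bits and is an arbitrary function of everything the sender has seen. The *header* has any length and is an arbitrary function of everything the sender has seen except payloads and message contents. After each event a node guesses every message. It *decodes* the messages that it guesses correctly.

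PNC is such a protocol, with $b=w$.

**Definition III.2** (Competitive ratio). For $\rho\ge1$, an execution is *$\rho$-competitive* if every vertex $v_t$ decodes at least $\lfloor\operatorname{cut}(v_t)/\rho\rfloor$ messages.

The benchmark $\operatorname{cut}(v_t)$ does not grow when the protocol is given $b>w$.

Throughout, logarithms are binary, $L=\log k$, the number $k$ exceeds a large absolute constant, and $c$ is an integer with $1\le c\le L$. We use two Chernoff bounds for a binomial or hypergeometric variable $X$ with mean $\nu$; see [14] for the hypergeometric case. They are $\Pr[X<\nu/2]\le e^{-\nu/8}$, and $\Pr[X\ge3\nu']\le e^{-\nu'}$ for all $\nu'\ge\nu$.

## IV. Our Results

Call a column of a matrix *isolated* in a set $S$ of columns if it belongs to $S$ and is not in the span of the others in $S$. If only the messages in $S$ enter PNC, then $v_t$ can decode every message whose column of $T(v_t)$ is isolated in $S$.

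This makes it easy to do well on average. Let $H_k$ be the $k$th harmonic number. Choose $j\in[k]$ with probability $1/(jH_k)$, and let $S$ be a uniform $j$-element set. If $r_j$ is the expected rank of $j$ random columns, the expected number of isolated columns is
$$\sum_{j=1}^k\frac{j(r_j-r_{j-1})}{jH_k}=\frac{\operatorname{rank}T(v_t)}{H_k}.$$
This is the computation behind the area theorem [15]. A polynomial lower bound therefore cannot come from the expected performance of a node. It must use the requirement, as in [4], that one execution serves all nodes.

### A. General Approach

Consider many parallel relays, each of which hears $K$ packets and sends one. We arrange two situations that a relay cannot tell apart.

In the first, the relays hear disjoint sets of packets and a receiver listens to their outputs. Mixtures are useless to this receiver. Roughly a $1/\rho$ fraction of the relays must single out one input and discard the others.

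In the second, the relays have $K-1$ inputs in common. Almost all of the flow passes through the remaining input of each relay, but the relay does not know which input this is. A relay that singles out an input almost always discards the one that matters.

Repeating the second situation about $\rho\log\rho$ times destroys nearly all the flow, although the min-cut stays large. With longer packets a relay can both mix and single out. We then nest the construction, so that each level of nesting occupies one more message length of the packet.

### B. The Protocol and the Schedules

**Definition IV.1** (Sampled PNC). Fix $p\in(0,1]$. Let $S_0=[k]$, and for $j=1,\dots,c$ form $S_j$ by keeping each element of $S_{j-1}$ independently with probability $p$. A packet consists of $c$ PNC packets, called *lanes*. A node that generates $m_i$ stores the packet whose $j$th lane is $(e_i,m_i)$ if $i\in S_j$ and zero otherwise. The nodes then run PNC with the same coding coefficients in all lanes.

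Here $b=cw$. The only coordination needed is that nodes generating the same message agree on which sets contain it.

We describe the hard schedules by formulas.

**Definition IV.2** (Formulas and sinks). The indices $1,\dots,k$ are *formulas* of depth $0$. A nonempty finite set of formulas is a formula, whose depth is one more than the largest depth of a member. A *sink* is a nonempty set of at most $k$ formulas, regarded as a separate object.

A family of sinks defines a schedule. It has one node for each sink, each index, and each formula that occurs in a sink at any depth. Node $i$ generates $m_i$ at time $0$. A formula of depth $t$ broadcasts once, at time $2t+1$ and with delay one, to all formulas and sinks of which it is a member. Sinks do not transmit. The min-cut and the guesses of a sink refer to its last reception.

**Definition IV.3** (Populations). A *stream* is a formula together with a nonempty set of messages that occur in it, called its *private* messages. A *population* is a set of streams in which no private message of one stream occurs in another. The other messages that occur in a population are *common*. The *initial population* consists of the formulas $1,\dots,k$, where $i$ has the private message $i$.

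To *merge* some streams is to form the set of their formulas, with the union of their private messages.

A sink that hears $F$ streams of a population has min-cut $F$. Indeed, it receives $F$ packets, and following one private message of each stream gives $F$ node-disjoint paths.

A *context* $\Phi[\cdot]$ is a formula with exactly one hole, into which a formula can be substituted.

**Definition IV.4** (Procedures and rounds). A *procedure* of cost $s$ is a randomized rule that *picks* $s$ streams of a population and assembles a context $\Phi$ from their formulas. It treats the streams as opaque labels, and its distribution is invariant under permutations of them. Its output is the population of all $\Phi[\sigma]$ with $\sigma$ unpicked, where $\Phi[\sigma]$ has the private messages of $\sigma$.

The *empty procedure* has cost zero and changes nothing. Running procedures in succession gives a procedure, and the costs add.

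Given $K\ge2$ and a procedure $\Pi$ of cost $s$, a *$(K,\Pi)$-round* is the following procedure on a population $P$.

1. Partition $P$ uniformly at random into $\lfloor|P|/K\rfloor$ blocks of size $K$ and a remainder. Merge each block. The merged blocks form the *shadow population*.
2. Run $\Pi$ on the shadow population. This yields a context $\Psi$ and the *inner output*, which consists of $\Psi[B]$ for the unpicked blocks $B$.
3. Choose a uniform unpicked block $B^*$ and a uniform $\sigma^*\in B^*$. Put $J=B^*\setminus\{\sigma^*\}$.
4. Pick the streams in $J$ and the streams in all picked blocks. Use the context $\Psi[J\cup\{\cdot\}]$.

A round has cost $Ks+K-1$. Its inner output is the first situation of Section IV-A, and its output is the second. The formula $\Psi[B^*]$ belongs to both.

### C. Achievability Proofs

**Lemma IV.5.** *Let $S'$ be a set of columns of a fixed matrix. Form $S$ by keeping each of them independently with probability $p$. For any $g>0$, the probability that $\operatorname{rank}S'-\operatorname{rank}S\ge g$ while fewer than $pg/2$ columns are isolated in $S$ is at most $e^{-pg/8}$.*

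*Proof.* Start with $W=S'$ and all coins unseen. While some column of $W$ has an unseen coin and is not isolated in $W$, look at its coin, and delete the column from $W$ if it is not kept. The rank of $W$ never changes, and $S\subseteq W$ throughout.

Let $U$ be the set of columns whose coins are unseen at the end. Since $W\setminus U\subseteq S$, we have $\operatorname{rank}S'\le\operatorname{rank}S+|U|$. The event in the lemma thus requires $|U|\ge g$.

Every column of $U\cap S$ is isolated in $W$ and hence in $S$. Given the coins seen, $|U\cap S|$ is binomial with mean $p|U|$. The Chernoff bound finishes the proof. ∎

**Lemma IV.6.** *Assume the setting of Theorem II.1. Let $N$ bound the number of vertices $v_t$, and put*
$$\Lambda=\ln\frac{cN+1}{\epsilon},\qquad F_0=\max\{6kp^c,\ 16c\Lambda/p\}.$$
*With probability at least $1-2\epsilon$, sampled PNC lets every vertex with min-cut $F\ge F_0$ decode at least $pF/(4c)$ messages.*

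*Proof.* Fix coding coefficients for which the conclusion of Theorem II.1 holds. They are independent of the sets $S_j$. In lane $j$, vertex $v_t$ has the matrix $T(v_t)$ with the columns outside $S_j$ set to zero, together with its product with the messages. So it decodes every message whose column is isolated in $S_j$.

The mean of $|S_c|$ is at most $F_0/6$. Hence $|S_c|\le F_0/2$ except with probability $e^{-F_0/6}\le e^{-\Lambda}$. In that case, at a vertex with min-cut $F\ge F_0$, the rank falls from $F$ on $S_0$ to at most $F/2$ on $S_c$. It therefore falls by at least $g=F/(2c)$ between some $S_{j-1}$ and $S_j$.

Since $pg\ge8\Lambda$, Lemma IV.5 bounds by $e^{-\Lambda}$ the probability that this happens for a given vertex and lane while fewer than $pF/(4c)$ columns are isolated. A union bound over these at most $cN+1$ events completes the proof. ∎

### D. Impossibility Proofs

In this subsection we assume $w\ge k$ and $b\le(c+\tfrac12)w$, and we put $\gamma=(c+9)L$.

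A *code* assigns to each formula $\varphi$ a payload $y_\varphi(m)\in\{0,1\}^b$, where $m=(m_1,\dots,m_k)$. The payload of index $i$ is a function of $m_i$. The payload of any other formula is a function of the payloads of its members. A code also assigns to each sink its guesses, as functions of the payloads of its members.

**Definition IV.7** (Holding messages). Fix a code and $m$. For $I\subseteq[k]$, let $N_I(\varphi)$ be the number of vectors $m'$ that agree with $m$ outside $I$ and satisfy $y_\varphi(m')=y_\varphi(m)$. We say that $\varphi$ *holds* $I$ if $N_I(\varphi)\le2^{\gamma|I|}$. A stream is *$j$-full* if it holds some set of $j$ of its private messages.

Every formula holds the empty set. If the messages of $I$ occur in $\psi$ only inside copies of $\varphi$, then $N_I(\varphi)\le N_I(\psi)$. In that case
$$\psi\text{ holds }I\ \Longrightarrow\ \varphi\text{ holds }I.\tag{1}$$

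**Lemma IV.8.** *Fix a code and a sink $z$, and let $m$ be uniform.*

*(a) If $\varphi\in z$ and $|I|=c+1$, then $\varphi$ holds $I$ with probability at most $2^{\gamma(c+1)-w/2}$.*

*(b) Let $\varphi\in z$, $|I|\le c$ and $i\notin I$. Suppose that the messages of $I\cup\{i\}$ occur in $z$ only inside copies of $\varphi$. The probability that $z$ decodes $m_i$, and $\varphi$ holds $I$ but not $I\cup\{i\}$, is at most $2^{-\gamma}$.*

*(c) Let $c=1$, $b=w$ and $z=\{\varphi_1,\dots,\varphi_f\}$ with $f\le k/(40L)$. Suppose that each $i_r$ occurs in $\varphi_r$ and in no other member of $z$, and let $i\notin\{i_1,\dots,i_f\}$. The probability that $z$ decodes $m_i$ and every $\varphi_r$ holds $\{i_r\}$ is at most $2^{\gamma f-w}$.*

*Proof.* (a) Fix the messages outside $I$. Each of the $2^b$ payloads accounts for at most $2^{\gamma(c+1)}$ assignments at which $I$ is held. There are $2^{w(c+1)}$ assignments in total.

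(b) Partition the vectors $m$ into classes according to $y_\varphi(m)$ and the messages outside $I\cup\{i\}$. The event can occur only in a class of size greater than $2^{\gamma(|I|+1)}$. Within a class, all payloads heard by $z$ are constant, and so is its guess for $m_i$. The number of vectors in the class for which this guess is correct equals $N_I(\varphi)$, evaluated at any one of them. If the event occurs in the class, this number is at most $2^{\gamma|I|}$. So the event covers at most a $2^{-\gamma}$ fraction of each class.

(c) Fix the messages outside $\{i,i_1,\dots,i_f\}$, and fix the $f$ payloads. On the event, $m_i$ equals the guess of $z$. Given $m_i$, the payload of $\varphi_r$ depends on $m_{i_r}$ alone, which leaves at most $2^\gamma$ values for $m_{i_r}$. The event thus contains at most $2^{wf+\gamma f}$ of the $2^{w(f+1)}$ assignments. ∎

Call a sink *regular* if none of the events of Lemma IV.8 occurs for it. There are at most $k^{c+2}$ events of each of the types (a) and (b). There are at most $k^{f+1}$ events of type (c), for which $\gamma=10L$. For large $k$, every code and sink therefore satisfy
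$$\Pr_m[z\text{ is irregular}]\le k^{c+2}2^{\gamma(c+1)-k/2}+k^{-7}+k\,2^{11k/40-k}\le2k^{-7}.\tag{2}$$
By (b) with $I=\emptyset$, a regular sink decodes only messages that occur in it.

A *probe* is a random family of at most $k$ sinks whose schedule has at most $k^3$ nodes. Its distribution depends neither on the code nor on $m$. Each sink of a probe has a *quota*. A sink is *good* if it is regular and decodes at least its quota.

**Lemma IV.9.** *Suppose that, for every code and every $m$, a probe contains a sink that is not good with probability at least $1/(8k^2)$. Let $n\ge k^{14}$. Then for every protocol there is a schedule on $n$ nodes, formed by $k^3$ outcomes of the probe, on which some sink misses its quota with probability at least $1-1/k$.*

*Proof.* Give every formula and sink an independent uniform name in $[n]$, and fix the random string of the protocol. Let each formula and sink run its own copy of the program for its name, behaving arbitrarily wherever that program is undefined. The headers are now constants. What a node sees does not depend on who hears it. So this defines a code.

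Independently, draw $m$ and $k^3$ probes. Except with probability $e^{-k/8}$, some sink is not good. By (2), all of the at most $k^4$ sinks are regular, except with probability $2k^{-3}$. The at most $k^6$ nodes have distinct names, except with probability $k^{12}/n\le k^{-2}$. When the names are distinct, the code describes an actual execution of the protocol, with the unused nodes idle.

The three error probabilities sum to less than $1/k$. By averaging, we can fix the probes and distinct names so that some sink misses its quota with probability at least $1-1/k$ over $m$ and the random string. ∎

These schedules have at most $n$ events. The min-cut of a sink is the same as in its own probe.

From now on we fix the code and $m$, so that only the probe is random. Consider a $(K,\Pi)$-round and an integer $j\ge1$. A stream $\Psi[B]$ of the inner output *retains* $\sigma\in B$ if it holds some set of $j$ private messages of $\sigma$. It is *poor* if it retains at most one member of $B$. The next lemma converts poor streams in the inner output into a loss in the output.

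**Lemma IV.10.** *Fix the input of a $(K,\Pi)$-round. Let $\alpha$ and $\alpha'$ be the fractions of $j$-full streams in its input and output. Let $\pi$ be the expected fraction of poor streams in its inner output. Then $\mathbb E\alpha'\le\alpha$. If $\alpha K\ge\lambda\ge4$, then*
$$\mathbb E\alpha'\le\alpha-\frac\alpha4\left(\pi-e^{-\lambda/8}\right).$$

*Proof.* Let $X$ be the number of $j$-full members of $B^*$, and let $X'$ be the number of members that $\Psi[B^*]$ retains. By (1), $X'\le X$. By symmetry, $B^*$ is a uniform $K$-element subset of the input. So $X$ is hypergeometric with mean $\alpha K$.

Permuting the unpicked streams changes neither $\Psi$ nor $J$. Given $\Psi$, $J$ and the picked set, $\sigma^*$ is therefore uniform among the unpicked streams. Its output stream is $j$-full exactly when $\Psi[B^*]$ retains $\sigma^*$. On the other hand, given $\Psi$ and $B^*$, the stream $\sigma^*$ is uniform in $B^*$. Hence
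$$\mathbb E\alpha'=\Pr[\Psi[B^*]\text{ retains }\sigma^*]=\mathbb EX'/K\le\alpha.$$

Since $B^*$ is a uniform unpicked block, $\Pr[X'\le1]=\pi$. Suppose $\alpha K\ge\lambda\ge4$. With probability at least $\pi-e^{-\lambda/8}$ we have both $X'\le1$ and $X\ge\alpha K/2$, and then $X-X'\ge\alpha K/4$. Taking expectations proves the second claim. ∎

We first treat payloads that are as long as messages.

**Theorem IV.11.** *Let $b=w\ge k$ and $n\ge k^{14}$, and let $f$ be an integer with $2\log k\le f\le k$. For every protocol there is a schedule on $n$ nodes on which, with probability at least $1-1/k$, some sink with min-cut $f$ decodes no message or some sink with min-cut $k$ decodes $O(f\log k)$ messages. The implied constant is absolute.*

*Proof.* Take $c=j=1$ and put
$$\lambda=\lceil8\ln k\rceil,\qquad\delta=\frac{L}{4f},\qquad d=\left\lceil\frac{48f}{L}\right\rceil.$$
For large $k$ we have $d\le f$, $e^{-\lambda/8}\le\delta/2$ and $(1-\delta/8)^d\le1/4$.

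If $8\lambda f>k$, a sink that hears all $k$ sources proves the theorem. Otherwise $f\le k/(40L)$. Let $R\ge1$ be the largest integer with $4\lambda f2^R\le k$. Then $R\le L$ and $k2^{-R}<8\lambda f$.

*The probe.* Starting from the initial population, run phases $r=1,\dots,R$. Phase $r$ consists of $d$ rounds with $K=\lambda2^r$ and the empty inner procedure. Fewer than $2d\lambda2^R\le k/2$ streams are picked in total. So every shadow population has at least $2f$ streams.

In each round, add a *test sink* that hears $f$ uniformly chosen streams of the shadow population. It has min-cut $f$ and quota $1$.

Let $\varphi_i$ be the stream with private message $i$ at the moment it is picked, or at the end if it is never picked. Add a *final sink* $\{\varphi_1,\dots,\varphi_k\}$ with quota $424\lambda f+1$. Routing each message along its own stream shows that this sink has min-cut $k$.

There are at most $k/2$ rounds, and each creates at most $2k$ formulas. So the size limits of a probe are met.

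*Quiet rounds.* Call a round *quiet* if $\pi\le\delta$. This is determined by its input population. In a quiet round, choose the test sink by first drawing $2f$ shadow streams and then keeping $f$ of them. The expected number of poor streams among the $2f$ is at most $L/2$. With probability at least $1/2$, their number $u$ is at most $L\le f/2$. All of them are then left out with probability
$$\prod_{i=0}^{u-1}\frac{f-i}{2f-i}\ge3^{-L}\ge k^{-2}.$$

Suppose the test sink hears no poor stream. Then each member holds $\{i'\}$ for two different private messages $i'$. For any $i$ we can thus choose, in every member, a held private message other than $i$. By the definition of regularity and Lemma IV.8(c), the sink is irregular or decodes nothing. Hence the test sink of a quiet round is not good with probability at least $1/(2k^2)$, conditionally on the past.

*Rounds that are not quiet.* Let $G_t$ be the event that none of the first $t$ rounds is quiet. It is determined before round $t$ is run. Let $\alpha_t$ be the fraction of $1$-full streams after round $t$, and put $e_t=\mathbb E[\alpha_t\mathbf 1_{G_t}]$. For $t$ in phase $r$, Lemma IV.10 gives $e_t\le e_{t-1}$ and
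$$e_t\le(1-\delta/8)e_{t-1}+(\delta/8)2^{-r}.$$
Here we use its second claim when $\alpha_{t-1}\ge2^{-r}$ and its first claim otherwise. Thus $e_{rd}\le e_{(r-1)d}/4+2^{-r}$. Since $e_0\le1$, induction yields $e_{rd}\le2^{1-r}$.

Let $G=G_{Rd}$, and let $A$ be the number of $i$ for which $\varphi_i$ holds $\{i\}$. A round of phase $r$ picks a uniform set of fewer than $\lambda2^r$ streams. It contributes at most $\lambda2^r\cdot2^{2-r}=4\lambda$ to $\mathbb E[A\mathbf 1_G]$. The streams that are never picked contribute at most $k2^{1-R}<16\lambda f$. As $dR\le49f$,
$$\mathbb E[A\mathbf 1_G]\le4\lambda dR+16\lambda f\le212\lambda f.$$
Message $i$ occurs in the final sink only inside copies of $\varphi_i$. By Lemma IV.8(b) with $I=\emptyset$, a regular final sink decodes at most $A$ messages.

*Combining the cases.* If $\Pr[G]\ge3/4$, Markov's inequality gives $A\le424\lambda f$ with probability at least $1/4$, and then the final sink is not good. Otherwise there is a quiet round with probability at least $1/4$. Conditioning on the first one shows that some test sink is not good with probability at least $1/(8k^2)$. In both cases Lemma IV.9 applies. ∎

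For longer payloads we nest the rounds.

**Theorem IV.12.** *Let $w\ge k$, $b\le(c+\frac12)w$, $n\ge k^{14}$ and*
$$1\le\rho\le\frac{k^{1/(3c+1)}}{22\log k}.$$
*For every protocol there is a schedule on $n$ nodes on which the execution is $\rho$-competitive with probability at most $1/k$.*

*Proof.* Put
$$a=\frac1{8c\rho},\qquad\lambda=8\ln\frac1a,\qquad K=\lceil\lambda/a\rceil.$$
Then $\lambda\ge16$, $e^{-\lambda/8}=a$ and $(1-a)^K\le a$. Since $c\le L$, we have $8c\rho\le k^{1/(3c+1)}$, and so $\ln(8c\rho)\le L/(3c)$. Therefore $K\le65c\rho\ln(8c\rho)\le22\rho L$, which gives $K^{3c+1}\le k$.

*The probe.* Let $\Pi_0$ be the empty procedure, and let $\Pi_h$ consist of $K$ successive $(K,\Pi_{h-1})$-rounds. Its cost satisfies $s_h=K(Ks_{h-1}+K-1)$, so $s_h\le K^{2h}-1$.

Run $\Pi_c$ on the initial population. Whenever a run of some $\Pi_h$ ends, including the nested runs and those with $h=0$, add a sink that hears its entire output. A sink with $F$ members has min-cut $F$ and gets quota $\lfloor F/\rho\rfloor$.

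A round picks every stream of every block picked by its inner run. So a message that is common in any population of the probe is picked by the outermost run. Each population thus has at most $K^{2c}-1$ common messages.

Passing to a shadow population divides the size by $K$ and rounds down, and a run of $\Pi_h$ then removes $s_h$ streams. By induction, populations at nesting level $u\le c$ have at least $k/K^u-2K^{2c}$ streams. Every population therefore has size at least
$$(K-2)K^{2c}\ge K^{2c}/a.\tag{3}$$
In particular, all rounds can be carried out.

There are $1+K+\dots+K^c\le2K^c$ sinks and at most $4K^c$ populations. Each non-initial stream arises from earlier streams by a merge, or by substitution into a context whose hole has depth at most $2K^c$. Only the formulas on the path from the hole to the root are new. So there are at most $8K^{2c}k$ formulas, and the size limits of a probe are met.

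*Good sinks.* Call a stream *served* by a sink that hears it if the sink decodes one of its private messages. By (3), a good sink with $F$ members decodes at least
$$8caF-1-(K^{2c}-1)\ge7caF$$
private messages. At most $c$ of them belong to any one stream. Otherwise, adding them one at a time and using regularity with Lemma IV.8(b) would show that the stream holds $c+1$ messages, which is an event of type (a). Hence
$$\text{a good sink serves at least a }7a\text{ fraction of its members.}\tag{4}$$

*Claim.* Consider a run of $\Pi_h$, with $0\le h\le c$, on any input that it can have in the probe. Let $\beta$ be the expected number of sinks added by this run, including its nested runs, that are not good. Then the expected fraction of $(c+1-h)$-full streams in its output is at most $2a+\beta$.

We use induction on $h$. For $h=0$, the run adds one sink. If that sink is regular, no stream is $(c+1)$-full. So the fraction is at most $\beta$.

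Let $h\ge1$ and $j=c+1-h$. Fix the input of the $t$th round, and let $\alpha$ be its fraction of $j$-full streams. Let $\beta_t$ be the expected number of sinks added by the inner run of this round that are not good. By induction, the expected fraction of $(j+1)$-full streams in the inner output is at most $2a+\beta_t$.

The sink that hears the inner output is good with probability at least $1-\beta_t$. Suppose that it is good and decodes a private message $i$ of $\Psi[B]$. If $\Psi[B]$ is not poor, it holds two disjoint $j$-element sets of private messages. One of these, say $I$, avoids $i$. By regularity and Lemma IV.8(b), it also holds $I\cup\{i\}$. So every served stream is poor or $(j+1)$-full. With (4), this gives
$$\pi\ge7a(1-\beta_t)-(2a+\beta_t)\ge5a-2\beta_t.$$

If $\alpha\ge a$, then $\alpha K\ge\lambda$, and Lemma IV.10 gives $\mathbb E\alpha'\le(1-a)\alpha+\beta_t$. If $\alpha<a$, it gives $\mathbb E\alpha'\le\alpha\le(1-a)\alpha+a^2$. In both cases
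$$\mathbb E\alpha'\le(1-a)\alpha+a^2+\beta_t.$$
After $K$ rounds, the expected fraction of $j$-full streams is at most
$$(1-a)^K+a+\sum_t\mathbb E\beta_t\le2a+\beta.$$
This proves the claim.

*The outermost run.* For $h=c$, the claim bounds the expected fraction of $1$-full streams in the output by $2a+\beta$. If the last sink is good, every stream it serves is $1$-full, by Lemma IV.8(b) with $I=\emptyset$. By (4), the same expected fraction is at least $7a(1-\beta)\ge7a-\beta$.

Thus $\beta\ge5a/2$. There are at most $2K^c$ sinks, so one of them is not good with probability at least $a/K^c\ge1/k$. Lemma IV.9 completes the proof. ∎

The upper and lower bounds combine to give the main theorem.

**Theorem IV.13.** *Let $n\ge k^{14}$ be polynomial in $k$. Consider the schedules on $n$ nodes with at most $N$ events, where $n\le N\le\operatorname{poly}(n)$. Let $q$ be as in Theorem II.1, and let $w\ge k$. For $1\le c\le\log k$, let $\rho^*(c)$ be the infimum of all $\rho$ for which some protocol with $b=cw$ is $\rho$-competitive with probability at least $1/2$ on each of these schedules. Then*
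$$\Omega\big(\sqrt{k/\log k}\big)\le\rho^*(1)\le O\big(\sqrt{k\log k}\big)$$
*and*
$$\frac{k^{1/(3c+1)}}{22\log k}\le\rho^*(c)\le O\big(c\,k^{1/(c+1)}\log k\big).$$
*The upper bounds hold with probability $1-1/\operatorname{poly}(n)$. In particular, $c=\Theta(\log k/\log\log k)$ is necessary and sufficient for a ratio that is polylogarithmic in $k$.*

*Proof.* The lower bounds follow from Theorem IV.11 with $f=\lceil\sqrt{k/\log k}\rceil$ and from Theorem IV.12.

For the upper bounds, apply Lemma IV.6 with $p=(\Lambda/k)^{1/(c+1)}$, where $\Lambda=O(\log k)$. Then $kp^c=\Lambda/p$, so
$$F_0=16c\Lambda/p=16c\,\Lambda^{c/(c+1)}k^{1/(c+1)}.$$
Take $\rho=F_0$. A vertex with min-cut below $\rho$ need not decode anything. A vertex with min-cut $F\ge\rho$ decodes at least $pF/(4c)\ge F/\rho$ messages. The last statement follows by solving the two bounds for $c$. ∎

The tradeoff in Theorem IV.11 is itself tight up to its logarithmic factor for $\sqrt{96k\Lambda}\le f\le k$. Taking $c=1$ and $p=f/(6k)$ in Lemma IV.6 gives $F_0=f$. With high probability, every vertex with min-cut at least $f$ then decodes a message, and every vertex with min-cut $k$ decodes at least $f/24$.

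## V. Conclusion

The optimality of PNC in [4] holds for rank, and no protocol in our model extends it to decoded messages at all nodes. With ordinary packets the loss is $\sqrt k$ up to logarithmic factors, and it remains polynomial when packets are longer by any constant factor. For ordinary packets, running PNC on a random sample of the messages is within a logarithmic factor of the best possible ratio. Nonlinear coding, decoding at relays and unlimited header information about the schedule cannot improve on it by more than that factor.

For $c\ge2$ we have determined the exponent only between $1/(3c+1)$ and $1/(c+1)$, and its exact value is open. Our lower bounds also use long messages that start at different nodes. They leave open the best ratio for short messages and for a single source that holds all messages from the start.
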